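# Equilibration in Random Order for a General Network

Claude

*Autonomous unpublished manuscript*

The method of Dafermos and Sparrow solves the traffic assignment problem by sweeps, in each of which every origin-destination pair is equilibrated once. It is shown that, if the order of the pairs is drawn at random for each sweep, the number of sweeps needed for an expected relative error ε in the objective is bounded independently of the network. The start is assumed to be within a constant factor of optimal, which one loading pass ensures. For affine link costs and exact steps the bound is O(1/ε); no rule for choosing the order does better, and a fixed order of k pairs needs Θ(k/ε) sweeps in the worst case. For polynomial costs of fixed degree with nonnegative coefficients, and steps which obtain a fixed fraction of the possible gain, the bound is O(ε⁻¹ log^{3/2}(1/ε)). The analysis also shows that the Gauss-Seidel method in random order has, on every positive definite linear system, the rate guaranteed for independent sampling, up to an absolute constant.

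Key words: Algorithm; Gauss-Seidel method; random permutation; rate of convergence; traffic allocation.

## Introduction

A large transportation network may have millions of origin-destination pairs. Dafermos and Sparrow [1] proposed to treat them one at a time. The flow of one pair is redistributed while the other flows are held fixed, then the next pair is taken, and the sweep through the pairs is repeated. The path-based and origin-based methods in present use have the same outer structure [2].

The authors of [1] asked for rapid convergence, but could establish it only for one test network. For a general network there is an evident danger. Each pair disturbs the pairs treated before it, so the number of sweeps may have to grow with the number k of pairs. We determine when it does.

For a fixed order, the general theory gives asymptotic geometric convergence with constants depending on the instance [3], and bounds of order 1/ε with constants depending on k [4]. Sun and Ye [5] showed that such a dependence is real for linear systems. Fanelli, Flammini and Moscardelli [6] proved that O(log log k) rounds of best responses give a constant factor approximation in unweighted atomic games with linear costs. Fischer, Räcke and Vöcking [7] obtained bounds independent of the size of the network for a different process, in which all users move simultaneously.

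If the pairs are drawn independently, with replacement, the dependence on k disappears by the standard argument for randomized coordinate descent [8, 9]. That argument does not apply to a sweep, because the pairs still to come are correlated with the current flow. The difficulty is well known even for linear systems. Let a positive definite matrix with unit diagonal have extreme eigenvalues λ and λ_max. Then k independent draws reduce the expected error by the factor (1 − λ/k)^k. For a random permutation, Oswald and Zhou [10] obtained a factor of the form 1 − λ/(1 + λ_max)², and λ_max can be almost k. Better bounds were obtained for the expected iterate [11] and for special matrices [12, 13]. We know of no earlier bound on the expected error which holds for all such matrices and is free of both k and λ_max. Theorem (2.3) gives the factor 1/(1 + λ/4).

The traffic problem is harder because of its constraints. The flow can travel a long way along a level set of the objective while almost nothing is gained, and this is what makes a fixed order slow. Our main step is to show that in random order the distance traveled is controlled by the gain, up to a logarithm. For quadratic objectives we combine this with a comparison of two sweeps which differ in one pair. Such comparisons are familiar from the study of stochastic gradient methods [14, 15, 16].

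The paper has two main sections. The first formulates the problem and treats the fixed order. Section 1.1 introduces the notation and section 1.2 the steps and sweeps. Section 1.3 shows that a fixed order needs Θ(k/ε) sweeps in the worst case for the quadratic model, and that every order may need Ω(1/ε).

Section 2 treats the random order. Section 2.1 replaces the permutation by independent random times. Section 2.2 proves the bound O(1/ε) for the quadratic model with exact steps, a sharper bound when the pairs are individually small, and the result on linear systems. Section 2.3 treats polynomial costs and inexact steps, and section 2.4 compares the orders. The examples are in two appendices.

## 1. The Problem of the Order of Equilibration

### 1.1. Generalities

A network has links $a$ and a set of $k$ origin-destination pairs $w$. Each pair has a demand $d_w\ge0$ and a nonempty set of allowable paths. Let $X_w$ be $d_w$ times the convex hull of the link incidence vectors of these paths. A *flow pattern* is a family $y=(y_w)$ with $y_w\in X_w$, and its vector of link flows is $x=\sum_w y_w$. The problem is to minimize

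$$C(x)=\sum_a\int_0^{x_a}c_a(\xi)\,d\xi . \tag{1.1}$$

If $c_a$ is the marginal cost of link $a$, this is the system optimization problem $P_1$ of [1]. If $c_a$ is the cost of one user, it is the equilibrium problem $P_2$ [17, 1]. We write $c(x)$ for the gradient of $C$.

The costs are said to be *of degree* $p\ge1$ if the following conditions hold on every link.

1. $c_a(0)\ge0$.
2. $c_a$ has a continuous, nonnegative, nondecreasing derivative $g_a$ on $[0,\infty)$.
3. $g_a(\theta\xi)\le\theta^{p-1}g_a(\xi)$ for $\theta\ge1$.

These conditions cover all polynomials of degree at most $p$ with nonnegative coefficients, including the usual quartic (BPR) delay functions. The case $p=1$, in which $c_a(\xi)=g_a\xi+h_a$, is the *quadratic model*. Integrating condition 3 twice, and differentiating the result at $\theta=1$, we get

$$C(\theta x)\le\theta^{p+1}C(x)\quad(\theta\ge1),\qquad c(x)\cdot x\le(p+1)\,C(x). \tag{1.2}$$

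Let $y^*$ be an optimal pattern, with link flows $x^*$ and value $C^*>0$. The *relative error* of a pattern is $u=C(x)/C^*-1$.

### 1.2. Formulation of the Problem

The *available gain* of a pair whose flow is $y_w$ is

$$e_w(x)=C(x)-\min_{\Delta\in X_w-y_w}C(x+\Delta). \tag{1.3}$$

**DEFINITION (1.1):** *A step for $w$ has quality $\beta\in(0,1]$ if it changes only $y_w$ and lowers $C$ by at least $\beta e_w(x)$. It is exact if $\beta=1$. A sweep consists of one step for each pair. A step may depend on the pairs visited earlier, but not on the order of those still to come.*

The exact step solves problem (2.7) of [1]. In the quadratic model it is the operator $E_w^{dsj}$ of [1] whenever the paths of $w$ are disjoint.

Let $u_n$ be the relative error after $n$ sweeps. We ask how large $n$ must be in order that $\mathbb E u_n\le\varepsilon$. In the upper bounds we always suppose $0<\varepsilon\le1$ and $\varepsilon<u_0$.

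A good start is easily obtained. In a *loading pass* the pairs enter the empty network one after another, each choosing the flow which minimizes $C$ given the flows already present. The following estimate is of a type familiar from online load balancing [18].

**LEMMA (1.1):** *For costs of degree $p$, a loading pass in any order gives $C(x)\le2(3p)^pC^*$. In the quadratic model, $u_0\le5$.*

**PROOF:** Number the pairs in the order of entry, and let $x^i\le x$ be the link flows after $i$ entries. Each term of (1.1) is convex, so

$$C(x^i)-C(x^{i-1})\le C(x^{i-1}+y_i^*)-C(x^{i-1})\le C\Big(x+\sum_{j\le i}y_j^*\Big)-C\Big(x+\sum_{j<i}y_j^*\Big).$$

Summation gives $2C(x)\le C(x+x^*)$. With $\theta=1/(3p)$, convexity and (1.2) give

$$C(x+x^*)\le(1-\theta)^{-p}C(x)+\theta^{-p}C^*\le\tfrac32C(x)+(3p)^pC^*.$$

Q.E.D.

The next lemma converts an estimate for one sweep into a count of sweeps.

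**LEMMA (1.2):** *Let $\psi(u)=u^2/(A+Bu)$ with $A\ge0$, $B>0$. Suppose that, given the past, the expected value of $u_n-u_{n+1}$ is at least $\psi(u_n)$ whenever $u_n\ge\varepsilon/2$. Then $\mathbb Eu_n\le\varepsilon$ for*

$$n\ge 2A/\varepsilon+2B\ln(u_0/\varepsilon).$$

**PROOF:** The function $\psi$ is convex and increasing, with $\psi(0)=0$. Since sweeps never increase $u$, the expected decrease is always at least $\psi(u_j)-\psi(\varepsilon/2)$. Put $m_j=\mathbb Eu_j$, and suppose $m_n>\varepsilon$. For $j<n$, Jensen's inequality gives

$$m_j-m_{j+1}\ge\psi(m_j)-\psi(\varepsilon/2)\ge\psi(m_j)/2 .$$

Hence $n/2\le\int_{m_n}^{u_0}dm/\psi(m)<A/\varepsilon+B\ln(u_0/\varepsilon)$. Q.E.D.

In the study of a single sweep, $y$ and $x^0$ denote the pattern and link flows at its start, and $e_w$ is always formed with this $y_w$. The move made by $w$ is $\Delta_w$. We put

$$C_0=C(x^0),\qquad D=C_0-C^*,\qquad b_w=y_w^*-y_w,\qquad b=\sum_wb_w=x^*-x^0 ,$$

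and suppose $D>0$. By convexity, $-c(x^0)\cdot b\ge D$.

### 1.3. Study of the Fixed Order

Consider the quadratic model. Write $c(x)=Gx+h$, and let $\|z\|^2=z\cdot Gz$, which may be only a seminorm. For every $\Delta\in X_w-y_w$,

$$e_w(x)\ge-c(x)\cdot\Delta-\tfrac12\|\Delta\|^2 . \tag{1.4}$$

An exact move $\Delta$ at $x$ gives equality in (1.4) and satisfies

$$c(x+\Delta)\cdot(\Delta'-\Delta)\ge0\qquad\text{for all }\Delta'\in X_w-y_w . \tag{1.5}$$

Taking $\Delta'=0$, we see that an exact move satisfies

$$\tfrac12\|\Delta\|^2\le e_w(x). \tag{1.6}$$

Flows are nonnegative, so $\sum_wb_{wa}^2$ and the square of any partial sum of the $b_{wa}$ are at most $(x_a^0)^2+(x_a^*)^2$. Since $\|x\|^2\le2C(x)$,

$$S\equiv\sum_w\|b_w\|^2\le4C_0,\qquad\Big\|\sum_{w\in V}b_w\Big\|^2\le4C_0\quad\text{for every set }V\text{ of pairs}. \tag{1.7}$$

The first theorem follows by the usual argument for cyclic methods (compare [4]).

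**THEOREM (1.1):** *In the quadratic model with exact steps, in any order, $u_n\le\varepsilon$ for $n\ge32k\,(1/\varepsilon+\ln(u_0/\varepsilon))$.*

**PROOF:** Number the pairs in the order of the sweep, and let $P$ be the decrease of $C$. Apply (1.4) with $\Delta=\eta b_i$, $0\le\eta\le1$, at each visit. By (1.6) and (1.7),

$$P\ge\eta D-\eta\sum_{j<k}\Delta_j\cdot G(b_{j+1}+\dots+b_k)-\tfrac12\eta^2S\ge\eta D-P-2k\eta^2C_0 .$$

The choice $\eta=D/(4kC_0)$ gives $P\ge D^2/(16kC_0)$. Apply Lemma (1.2) with $A=B=16k$. Q.E.D.

The factor $k$ cannot be removed for a fixed order, and the factor $1/\varepsilon$ cannot be removed for any order. In the next two theorems the networks have affine costs with positive slopes, all paths are allowed, and each pair has just two paths, which are disjoint. Both operators of [1] then perform the exact step. The proofs are in appendices I and II.

**THEOREM (1.2):** *For every $k\ge3$ and $\varepsilon\le10^{-5}$ there are a network with $k$ pairs, a fixed order, and a start with $u_0\le3$, for which exact steps leave $u_n>\varepsilon$ for all $n\le10^{-7}k/\varepsilon$.*

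**THEOREM (1.3):** *For every $\varepsilon\le1/33$ there are a network with two pairs and a start with $u_0\le3$, for which exact steps leave $u_n>\varepsilon$ for all $n\le1/(132\varepsilon)$, whatever the orders of the sweeps.*

## 2. Equilibration in Random Order

### 2.1. Generalities

From now on the order of each sweep is a uniformly random permutation, independent of the earlier ones. We study one sweep, with its start fixed.

Give the pairs independent times $\tau_w$, uniform on $[0,1]$, and visit them in the order of these times. Let $x(t)$ be the link flows after all visits with $\tau_w\le t$. Let $x^w(t)$ be the link flows obtained if $w$ is deleted from this list of visits. Then $x^w(t)$ is independent of $\tau_w$, and it equals $x(t)$ when $\tau_w>t$.

Define the *rate of gain*

$$q(t)=\sum_w\mathbb E\,e_w(x^w(t)),\qquad R=\int_0^1q(t)\,dt .$$

The function $q$ is a polynomial in $t$. By conditioning on $\tau_w$ we obtain, for $s\le t$,

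$$\mathbb E\sum_{s<\tau_w\le t}e_w(x(s))=(t-s)\,q(s),\qquad\mathbb E\sum_{s<\tau_w\le t}e_w(x(\tau_w-))=\int_s^tq . \tag{2.1}$$

Let $P$ be the expected decrease of $C$ in the sweep. By (2.1), $P\ge\beta R$ for steps of quality $\beta$, and $P=R$ for exact steps.

We have $e_w(x^0)\le D$. Since $C$ is increasing and convex, we also have $e_w(x^0)\le C(x^0)-C(x^0-y_w)\le c(x^0)\cdot y_w$. Hence, by (1.2),

$$q(0)\le kD,\qquad q(0)\le(p+1)C_0 . \tag{2.2}$$

We shall estimate $x(t)-x^0$ along a chain of times at which the rate of gain is small.

**LEMMA (2.1):** *For $0<t\le1$ and an integer $L\ge1$ there are times $t=s_0\ge s_1\ge\dots\ge s_L\ge s_{L+1}=0$ such that*

$$\sum_{i=1}^L(s_{i-1}-s_i)\,q(s_i)\le3R,\qquad s_L\le2^{1-L}.$$

**PROOF:** Let $s_i$ minimize $q$ on $J_i=[2^{-i}t,\,2^{1-i}t]$. Then $s_{i-1}-s_i$ is at most three times the length of $J_i$, so the $i$th term is at most $3\int_{J_i}q$. Q.E.D.

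### 2.2. The Quadratic Model

All steps in this section are exact.

#### a. The Gain in One Sweep

The argument of this subsection does not use the network. It holds for $C(x)=\frac12x\cdot Gx+h\cdot x$ with any symmetric positive semidefinite $G$, and for any closed convex sets $X_w$ for which the minima in question exist.

We first show that the deletion of a pair has a small effect:

$$\|x(t)-x^w(t)\|\le\|\Delta_w\| . \tag{2.3}$$

The two runs agree before $\tau_w$ and differ by $\Delta_w$ at $\tau_w$. Every later pair $w'$ is visited for the first time, so it has the same set of moves $X_{w'}-y_{w'}$ in both runs. Suppose it makes the moves $\Delta,\Delta'$ at the points $x,x'$, and put $z=(x+\Delta)-(x'+\Delta')$. Adding the two inequalities (1.5) gives $z\cdot G(\Delta-\Delta')\le0$, that is, $\|z\|^2\le z\cdot G(x-x')$. Thus $\|z\|\le\|x-x'\|$, and (2.3) follows.

Next we bound the distance traveled. Let $s\le t$, and let the sums run over the pairs with $s<\tau_w\le t$. By (1.6) and (1.4),

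$$\begin{aligned}\tfrac12\|x(t)-x(s)\|^2&=C(x(t))-C(x(s))-c(x(s))\cdot\sum\Delta_w\\&\le\sum\Big[-\tfrac12\|\Delta_w\|^2-c(x(s))\cdot\Delta_w\Big]\le\sum e_w(x(s)).\end{aligned}$$

Hence, by (2.1),

$$\mathbb E\|x(t)-x(s)\|^2\le2(t-s)\,q(s). \tag{2.4}$$

Let $L\ge1$ be an integer with

$$2^LD\ge8\,q(0). \tag{2.5}$$

Apply (2.4) along the chain of Lemma (2.1). The inequalities of Minkowski and Cauchy give

$$\big(\mathbb E\|x(t)-x^0\|^2\big)^{1/2}\le(6LP)^{1/2}+\big(2^{2-L}q(0)\big)^{1/2},$$

and so

$$\tfrac12\,\mathbb E\|x(t)-x^0\|^2\le6LP+\tfrac12D . \tag{2.6}$$

Finally we bound the rate of gain from below. Let $0\le\eta\le1$. By (1.4) and (2.3),

$$\begin{aligned}e_w(x^w(t))&\ge-\eta\,c(x(t))\cdot b_w-\eta\|\Delta_w\|\,\|b_w\|-\tfrac12\eta^2\|b_w\|^2\\&\ge-\eta\,c(x(t))\cdot b_w-\tfrac12\|\Delta_w\|^2-\eta^2\|b_w\|^2 .\end{aligned}$$

The same vector $c(x(t))$ now occurs for every pair, visited or not. Moreover,

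$$-c(x(t))\cdot b=D+\tfrac12\|b\|^2-(x(t)-x^0)\cdot Gb\ge D-\tfrac12\|x(t)-x^0\|^2 .$$

Summing over $w$, taking expectations, and using (1.6) and (2.6), we find

$$q(t)\ge\eta\big(\tfrac12D-6LP\big)-P-\eta^2S .$$

Integration over $[0,1]$ gives $(2+6\eta L)P\ge\frac12\eta D-\eta^2S$. Take $\eta=\min\{1,D/(4S)\}$. The right side is then at least $\eta D/4$, and $1/\eta\le1+4S/D$. Therefore $P\ge D/(8+32S/D+24L)$, and we have proved the following.

**THEOREM (2.1):** *For a convex quadratic objective, exact steps, and any integer $L\ge1$ satisfying (2.5), the expected decrease in one sweep in random order is*

$$P\ge\frac{D^2}{32\,(S+LD)} . \tag{2.7}$$

#### b. The Number of Sweeps

We return to networks. The size of the individual pairs relative to the whole traffic is measured by

$$\sigma=\frac1{C^*}\sum_w\ \max_{z,z'\in X_w}\|z-z'\|^2 .$$

**THEOREM (2.2):** *In the quadratic model on any network, with exact steps in random order, $\mathbb Eu_n\le\varepsilon$ as soon as either*

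$$n\ge576\Big(\frac1\varepsilon+\ln\frac{u_0}\varepsilon\Big) \tag{2.8}$$

*or*

$$n\ge64\Big(\frac\sigma\varepsilon+\Big\lceil\log_2\frac{48}\varepsilon\Big\rceil\ln\frac{u_0}\varepsilon\Big). \tag{2.9}$$

*In particular, $1728/\varepsilon$ sweeps suffice after a loading pass.*

**PROOF:** Put $r=D/C_0\le1$. By (2.2), the integer $L=\lceil\log_2(16/r)\rceil$ satisfies (2.5). The function $r(5+\log_2(1/r))$ increases on $(0,1]$, so $LD\le5C_0$. Together with (1.7) and (2.7), this gives $P\ge D^2/(288\,C_0)$. Lemma (1.2) with $A=B=288$ yields (2.8). The last assertion follows from $u_0\le5$ and $\ln(5/\varepsilon)\le2/\varepsilon$.

If $u\ge\varepsilon/2$, then $C_0/D\le3/\varepsilon$, so $L=\lceil\log_2(48/\varepsilon)\rceil$ satisfies (2.5). Also $S\le\sigma C^*$. Lemma (1.2) with $A=32\sigma$ and $B=32L$ yields (2.9). Q.E.D.

#### c. Geometric Convergence

Let the variables of a positive definite quadratic form $G$ be divided into $k$ blocks, each restricted to a nonempty closed convex set. This is the situation of subsection a, with $X_w$ lying in the coordinate subspace $V_w$ of block $w$. A sweep is then an iteration of the block Gauss-Seidel method. Let $\lambda>0$ be the largest number such that

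$$\Big\|\sum_wz_w\Big\|^2\ge\lambda\sum_w\|z_w\|^2\qquad(z_w\in V_w). \tag{2.10}$$

For single coordinates and unit diagonal, $\lambda$ is the least eigenvalue of $G$.

**THEOREM (2.3):** *In this situation, one sweep of exact steps in random order multiplies the expected value of $C-C^*$ by at most*

$$1-\frac1{64/\lambda+32\lceil\log_28k\rceil}.$$

*If there are no constraints, it multiplies it by at most $1/(1+\lambda/4)$.*

**PROOF:** The optimality of $x^*$ gives $D\ge\frac12\|b\|^2\ge\frac12\lambda S$. Since $q(0)\le kD$, we may take $L=\lceil\log_28k\rceil$ in (2.7). This proves the first assertion.

Suppose that $X_w=V_w$, and let $\Pi_w$ be the $G$-orthogonal projection on $V_w$. Then $e_w(x)=\frac12\|\Pi_w(x-x^*)\|^2$. For $z=\sum z_w$ we have $\|z\|^2=\sum z_w\cdot G\,\Pi_wz$. Cauchy's inequality and (2.10) therefore give $\sum\|\Pi_wz\|^2\ge\lambda\|z\|^2$, that is,

$$\sum_we_w(x)\ge\lambda\,(C(x)-C^*).$$

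By (2.3), $e_w(x(t))\le2e_w(x^w(t))+\|\Delta_w\|^2$. Summing and taking expectations, we get

$$\lambda(D-P)\le\lambda\,\mathbb E\big(C(x(t))-C^*\big)\le2q(t)+2P .$$

Integration gives $\lambda(D-P)\le4P$, which is the second assertion. Q.E.D.

### 2.3. The General Model

We now allow costs of degree $p$ and steps of quality $\beta$. The proof of (2.3) is no longer available, but the estimate of the distance traveled can be extended, and this suffices. We write $A\lesssim B$ if $A\le KB$ for a constant $K$ depending only on $p$.

For nonnegative link flows put

$$\delta_a(x,x')=g_a\big(\max\{x_a,x_a'\}\big)(x_a-x_a')^2,\qquad\delta=\sum_a\delta_a,$$

$$B(x',x)=C(x')-C(x)-c(x)\cdot(x'-x).$$

On the interval between $x_a$ and $x_a'$, the function $g_a$ is at most its value at the upper end. On the upper half of the interval it is at least $2^{1-p}$ times that value. Consequently

$$\delta(x,x')\lesssim B(x',x)\le\tfrac12\delta(x,x'),\qquad\sum_ag_a(x_a)x_a^2\lesssim B(x,0)\le C(x). \tag{2.11}$$

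For the same reason, $\delta_a$ is comparable to the square of $\int_{x_a}^{x_a'}\sqrt{g_a}$. Hence, for any points $x^{(0)},\dots,x^{(N)}$,

$$\delta(x^{(0)},x^{(N)})\lesssim N\sum_{i=1}^N\delta(x^{(i-1)},x^{(i)}). \tag{2.12}$$

If $w$ has not yet been visited at $x$, then for $\Delta\in X_w-y_w$ and $0\le\eta\le1$,

$$e_w(x)\ge-\eta\,c(x)\cdot\Delta-\tfrac12\eta^2\sum_ag_a(x_a+|\Delta_a|)\Delta_a^2 . \tag{2.13}$$

Lastly, let a step for $w$ lead from $x$ to $x'$, and let $x''$ be the midpoint. Since $C(x')\le C(x)$,

$$2e_w(x)\ge C(x)+C(x')-2C(x'')=B(x,x'')+B(x',x'').$$

By (2.11) it follows that

$$\delta(x,x')\lesssim e_w(x). \tag{2.14}$$

The obstacle to extending (2.4) is that a link may lose most of its flow, and with it most of its slope, between the times $s$ and $t$. The next proof shows that this is either very improbable or accompanied by a corresponding gain.

**LEMMA (2.2):** *For $0\le s\le t\le1/16$ and $L\ge1$,*

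$$\mathbb E\,\delta(x(s),x(t))\lesssim\sqrt L\,\Big[(t-s)q(s)+\int_s^tq\Big]+e^{-L/8}C_0 .$$

**PROOF:** Let $I$ be the set of pairs with $s<\tau_w\le t$. Since $C(x(t))\le C(x(s))$, (2.11) and (2.13) with $\eta=L^{-1/2}$ give

$$\delta(x(s),x(t))\lesssim-\sum_{w\in I}c(x(s))\cdot\Delta_w\le\sqrt L\sum_{w\in I}e_w(x(s))+\frac1{2\sqrt L}\sum_aK_a, \tag{2.15}$$

where $K_a=\sum_{w\in I}g_a(x_a(s)+|\Delta_{wa}|)\Delta_{wa}^2$.

Fix a link $a$, and put

$$\xi=x_a(s),\qquad Z_a=\sum_{w\in I}\delta_a\big(x(\tau_w-),x(\tau_w)\big),\qquad Y_a=\sum_{w\in I}\min\{y_{wa},\,\xi/L\}.$$

We claim that

$$K_a\lesssim LZ_a+g_a(\xi)\,\xi^2\,\mathbf 1[Y_a\ge\xi/4]. \tag{2.16}$$

Call a step *low* if the flow on $a$ is less than $\xi/2$ both before and after it. For a step which is not low, $\xi+|\Delta_{wa}|$ is at most three times the larger of these two flows. Such steps contribute at most $3^{p-1}Z_a$ to $K_a$. If there is no low step, (2.16) is proved.

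Suppose that there is one, so that $\xi>0$. A pair can remove at most $y_{wa}$ from the link, and the pairs of $I$ still have their initial flows at time $s$. Hence all the decreases together amount to at most $\xi$. Up to and including the last low step the net change is negative, so the increases up to that point also amount to at most $\xi$. Thus the low steps satisfy $\sum|\Delta_{wa}|\le2\xi$ and $|\Delta_{wa}|\le\xi/2$. Their contribution to $K_a$ is $\lesssim g_a(\xi)\xi^2$. This proves (2.16) when $Y_a\ge\xi/4$.

Let $Y_a<\xi/4$. Consider the steps up to and including the first one which ends below $\xi/2$. Their decreases total more than $\xi/2$, and those of size at most $\xi/L$ total at most $Y_a$. The remaining ones total more than $\xi/4$, so their squares total at least $\xi^2/(4L)$. Each of these steps begins at a flow of at least $\xi/2$. Hence $g_a(\xi)\xi^2\lesssim LZ_a$, and (2.16) holds in this case also.

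Given the history up to time $s$, the unvisited pairs belong to $I$ independently, each with probability $(t-s)/(1-s)\le1/16$. If $\xi>0$, the numbers $r_w=\min\{Ly_{wa}/\xi,\,1\}$ of these pairs lie in $[0,1]$ and have sum at most $L$. So the conditional expectation of $\exp(LY_a/\xi)$ is at most

$$\prod_w\big(1+\tfrac{e-1}{16}\,r_w\big)\le e^{L/8}.$$

By Markov's inequality, the conditional probability of $Y_a\ge\xi/4$ is at most $e^{-L/8}$.

Now sum (2.16) over the links. By (2.14) and (2.1), $\mathbb E\sum_aZ_a\lesssim\int_s^tq$. By (2.11), $\sum_ag_a(x_a(s))x_a(s)^2\lesssim C_0$. Substitution in (2.15), with (2.1), completes the proof. Q.E.D.

Apply this lemma along the chain of Lemma (2.1), with the same integer $L$, and use (2.12) and (2.2). For $t\le1/16$ we obtain

$$\mathbb E\,\delta(x^0,x(t))\lesssim L^{3/2}\big(R+2^{-L}C_0\big)+L^2e^{-L/8}C_0\lesssim L^{3/2}R+e^{-L/16}C_0 . \tag{2.17}$$

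It remains to bound $q(t)$ from below. Put $z=x^0+x^*$ and $M_a=\max\{x_a(t),x_a^0,x_a^*\}$. Then $\sum_w|b_{wa}|\le z_a\le2M_a$. By (2.11),

$$Q\equiv\sum_ag_a(3M_a)z_a^2\lesssim C(x(t))+C_0+C^*\le3C_0 .$$

By Cauchy's inequality,

$$\sum_a|c_a(x_a(t))-c_a(x_a^0)|\,z_a\le\big(Q\,\delta(x^0,x(t))\big)^{1/2}.$$

Apply (2.13) with $\Delta=b_w$ to every pair not visited by time $t$. This gives

$$\sum_{\tau_w>t}e_w(x(t))\ge-\eta\sum_{\tau_w>t}c(x^0)\cdot b_w-\delta(x^0,x(t))-\eta^2Q .$$

By (2.1), the left side has expectation $(1-t)q(t)$. The first term on the right has expectation at least $(1-t)\eta D$. Hence, for $t\le1/16$ and a constant $K_1\ge1$ depending only on $p$,

$$q(t)+\mathbb E\,\delta(x^0,x(t))\ge\tfrac12\eta D-K_1\eta^2C_0 .$$

Take $\eta=D/(4K_1C_0)$, average over $0\le t\le1/16$, and use (2.17). We get

$$D^2/C_0\le K_2\big(L^{3/2}R+e^{-L/16}C_0\big)$$

with $K_2\ge1$ depending only on $p$. For $L=\lceil16\ln(2K_2C_0^2/D^2)\rceil$ the last term contributes at most half of the left side. Therefore

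$$P\ge\beta R\gtrsim\frac{\beta D^2}{C_0\,\ln^{3/2}(2C_0/D)} .$$

When $u\ge\varepsilon/2$ we have $2C_0/D\le6/\varepsilon$. Lemmas (1.2) and (1.1) now give the following result.

**THEOREM (2.4):** *For each $p$ there is a constant $K_p$ with the following property. On any network with costs of degree $p$, and with steps of quality $\beta$ in random order, $\mathbb Eu_n\le\varepsilon$ as soon as*

$$n\ge\frac{K_p}\beta\Big(\frac1\varepsilon+\ln\frac{u_0}\varepsilon\Big)\ln^{3/2}\frac6\varepsilon .$$

*After a loading pass, $u_0$ is bounded in terms of $p$ alone.*

**REMARK (2.1):** Theorems (2.2) and (2.4) use only that each $X_w$ is a compact convex set of nonnegative vectors. They therefore hold also when a step treats all the pairs of one origin together.

### 2.4. Comparison Between the Fixed and the Random Order

Consider the quadratic model with exact steps and a start with $u_0\le5$. In the worst case a fixed order needs $\Theta(k/\varepsilon)$ sweeps and the random order needs $\Theta(1/\varepsilon)$. By Theorem (1.3), even an order chosen with full knowledge of the network cannot improve the latter by more than a constant factor.

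On a particular network the difference can be greater. The ring road of appendix I has $\sigma\le12/k$, and it is used there for $\varepsilon>1/(80k)$. By (2.9), the random order needs $O(\log^2(1/\varepsilon))$ sweeps on it, while the natural order around the ring needs $\Omega(k/\varepsilon)$ from the same start.

Our bounds count sweeps and not the work within a step. When a pair has many paths, a single shift between two of them need not have quality bounded away from zero. Theorem (2.4) applies to such a method only if the shifts are repeated until a fixed fraction of the available gain is obtained. We do not know whether the factor $\ln^{3/2}(6/\varepsilon)$ in that theorem is necessary.

## 3. Appendix I. Networks on Which a Fixed Order Is Slow

Let the pairs be $0,\dots,k-1$, visited in this order. Each has demand 2 and two paths, which carry $1+z_w$ and $1-z_w$, with $|z_w|\le1$. In our examples the two paths of each pair have equal costs at $z=0$. Hence $C=C^*+\frac12z\cdot Hz$ with $H$ positive semidefinite. Every pattern has $x\le2x^*$, so $u_0\le3$.

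Suppose that $H_{ww'}=\kappa(1+T_{w-w'})$, with indices modulo $k$, and that the following conditions hold.

1. $T_j=T_{-j}\ge0$ and $T_0\le1$.
2. $T_j=0$ when the circular distance of $j$ from $0$ exceeds $k/6$.
3. $\sum_jT_j=\alpha k$ with $0<\alpha\le1/100$.
4. $C^*\le3\kappa k^2$.

We show that, from a suitable start,

$$u_n\ge\alpha/72\qquad\text{for all }n\le k/(3000\alpha). \tag{I.1}$$

Let $z_0,\dots,z_{k-1}$ be the initial values. For $m\ge k$, let $z_m$ be the value given to the pair $m\bmod k$ at the next visit. If the bounds $|z_w|\le1$ are ignored, the exact step is

$$\sum_{j=0}^{k-1}(1+T_j)\,z_{m-j}=0 . \tag{I.2}$$

We seek a solution $\zeta^m$ with $\zeta=\exp((2\pi i+\omega)/k)$. On the circle $|\omega|=10\alpha\le0.1$,

$$\Big|\sum_{j=0}^{k-1}\zeta^{-j}\Big|=\frac{|1-e^{-\omega}|}{|1-\zeta^{-1}|}\ge\frac{9\alpha}{7/k}>e^{0.1}\alpha k\ge\Big|\sum_{j=0}^{k-1}T_j\zeta^{-j}\Big| .$$

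The first sum vanishes at $\omega=0$. By Rouché's theorem there is an $\omega$ with $|\omega|<10\alpha$ for which $\zeta^m$ solves (I.2). Put $z_m=\operatorname{Re}\zeta^m$.

The initial vector differs by at most $0.11$ in each entry from the vector $(\cos(2\pi j/k))_j$. The latter has Euclidean length $\sqrt{k/2}$ and is an eigenvector of $H$, with eigenvalue $\kappa\sum_jT_j\cos(2\pi j/k)\ge\kappa\alpha k/2$. Hence, at the start,

$$C-C^*\ge\tfrac14\kappa\alpha k\,\big(\sqrt{k/2}-0.11\sqrt k\big)^2\ge\kappa\alpha k^2/12 .$$

The real and imaginary parts of $\zeta^m$ both satisfy (I.2), and the steps (I.2) do not increase $z\cdot Hz$. The sum of the two values of this form is positive, and a sweep multiplies it by $|e^\omega|^2$. So $|\zeta|\le1$. It follows that $|z_m|\le1$ for all $m$, and the $z_m$ are the true iterates.

Each step changes one variable by at most $|e^\omega-1|\le11\alpha$. Since $H_{ww}\le2\kappa$, it lowers $C$ by at most $121\kappa\alpha^2$. After $n\le k/(3000\alpha)$ sweeps we therefore still have $C-C^*\ge\kappa\alpha k^2/24$. This proves (I.1).

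*The bridge.* Each pair has its own origin and destination. One path is a direct link with cost $\gamma\xi/3+k+\gamma/3$, where $0<\gamma\le1$. The other consists of a private access link, a bridge common to all pairs, and a private exit link. Their costs are $\gamma\xi/3$, $\xi$ and $\gamma\xi/3$.

At $z=0$ both paths cost $k+2\gamma/3$, so $C^*\le2k(k+2\gamma/3)\le3k^2$ for $k\ge2$. Here $\kappa=1$, $T_0=\gamma$, the other $T_j$ vanish, and $\alpha=\gamma/k$. Up to scaling, $H$ is the matrix of Sun and Ye [5].

*The ring road.* There are $k$ nodes on a circle, with a link in each direction between neighbors. Pair $w$ travels from node $w$ to node $w-\ell$, where $1\le\ell\le k/6$. It goes either forward over $k-\ell$ links or backward over $\ell$ links. Forward links cost $\xi$ and backward links cost $\xi+h$, where $\ell(\ell+h)=(k-\ell)^2$.

At $z=0$ both paths cost $(k-\ell)^2$. If $j$ is the circular distance between $w$ and $w'$, counting common links gives

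$$H_{ww'}=k-2\ell+2\max\{\ell-j,0\}.$$

Thus $\kappa=k-2\ell\ge2k/3$, and $\alpha=2\ell^2/(\kappa k)$ lies between $2\ell^2/k^2$ and $3\ell^2/k^2$. Also $k^3/3\le C^*\le2k^3\le3\kappa k^2$. Since $H_{ww}=k$, we have $\sigma=4k^2/C^*\le12/k$. A rotating error of this kind occurs for linear systems in [10].

To prove Theorem (1.2), use the bridge with $\gamma=80\varepsilon k$ if this number is at most 1. Otherwise $k\sqrt{40\varepsilon}>1$, and we use the ring with $\ell=\lceil k\sqrt{40\varepsilon}\rceil\le2k\sqrt{40\varepsilon}\le k/6$. In both cases $80\varepsilon\le\alpha\le480\varepsilon\le1/100$, and conditions 1–4 hold. The theorem follows from (I.1). Q.E.D.

## 4. Appendix II. A Network on Which Every Order Is Slow

Take the bridge with $k=2$ and $\gamma=33\varepsilon$. Then $C^*\le12$ and

$$C-C^*=\tfrac12(z_0+z_1)^2+\tfrac12\gamma\,(z_0^2+z_1^2).$$

Start from $z=(1,-1)$. An exact step replaces one variable by $-1/(1+\gamma)$ times the other. After $n$ sweeps, in any orders, both variables have absolute value at least $(1+\gamma)^{-2n}$. For $n\le1/(4\gamma)$ this gives $C-C^*\ge\gamma/e$, and so $u_n\ge\gamma/(12e)>\varepsilon$. This proves Theorem (1.3). Q.E.D.
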